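\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{property}{Property}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Reals}{\mathbf{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hy}{\hat{y}}
\newcommand{\bW}{\bar{W}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A One-Phase Analysis of Gossip for Computing Separable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating a sum of values held by the anonymous nodes of a network is
a basic task in distributed computation.  Mosk-Aoyama and Shah showed
that a sum of terms, each at least $1$, can be estimated at all $n$
nodes with relative error $\epsilon$ and failure probability $\delta$
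in $O(\epsilon^{-2}(1+\log\delta^{-1}))$ times the time needed to
spread information through the network.  They also showed that gossip
governed by a doubly stochastic matrix of conductance $\Phi>0$ spreads
information in time $O((\log n+\log\delta^{-1})/\Phi)$, with either
synchronous rounds or Poisson clocks.

This paper gives short, self-contained proofs of both results, for the
same algorithms and with explicit constants.  The main simplification
is in the analysis of gossip: the expected ratio of uninformed to
informed nodes shrinks by a factor $1-\Omega(\Phi)$ in every unit of
time.  This single inequality covers the whole execution in both time
models, and needs no phases, stopping times, or concentration bounds.
With volumes in place of cardinalities, the same ratio gives a short
proof of the known conductance bound for uniform push and pull gossip
on an arbitrary connected graph.
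\end{abstract}

\section{Introduction}

Nodes in a sensor or peer-to-peer network often need an aggregate of
the data that they jointly hold, such as a total or a count, although
each of them can talk only to its neighbors.  If the nodes have no
identifiers, even a sum is awkward to obtain, because a term that
arrives along two routes may be counted twice.

Mosk-Aoyama and Shah \cite{ms} solved this problem in two steps.  The
first reduces summation to the computation of minima of exponential
random variables.  Repetitions do not alter a minimum, so any algorithm
for {\em information spreading} can carry out this computation.  The
second step bounds the spreading time of a randomized {\em gossip}
algorithm by means of the {\em conductance} of the doubly stochastic
matrix from which nodes draw their partners.  These steps are the two
main theorems of \cite{ms}, and we prove both.

Most of the work in \cite{ms} lies in the second step.  Let $s$ be the
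number of nodes that hold a given message.  The original proof follows
$1/s$ until $s$ exceeds $n/2$, and then restarts with a different
argument that follows $n-s$.  It does so for asynchronous clock ticks,
converts ticks into time, and then adapts the argument to synchronous
rounds.

Our observation is that the change of argument becomes unnecessary
once we subtract from $1/s$ its final value $1/n$.  After scaling, this
gives the ratio
\[
\frac{n}{s}-1=\frac{n-s}{s}
\]
of uninformed to informed nodes.  The ratio is close to $n/s$ at the
beginning and to $(n-s)/n$ at the end, and a first-moment calculation
shows that it contracts at a rate proportional to the conductance for
every value of $s$.  The calculation uses only the first call that each
node makes in a unit of time, so it is the same in the two time models.

\subsection{Related work}

The algorithms studied here, and Theorems \ref{thm:comp} and
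\ref{thm:spread} apart from their constants, are due to Mosk-Aoyama and
Shah \cite{ms}.  We also take from their proof the idea of following
the reciprocal of $s$, the remark that a round of pushes at most
doubles $s$, and the estimate for the expected number of successful
pushes.  Estimation by minima of exponential variables goes back to
Cohen \cite{cohen}, and our tail bound for the estimator uses the
standard exponential moment method.  Everything that we borrow for the
proofs of the theorems is proved below.

In the asynchronous model, nodes are informed one at a time.  A
well-known short argument therefore compares the spreading time with a
sum of independent exponential waiting times; see, for example,
\cite{ganesh}.  That argument does not cover synchronous rounds.

The proofs known to us of a bound of order $\log n/\Phi$ for
synchronous rounds all divide the execution according to the size of
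the informed set.  Guo and Sun \cite{gs} use four phases, with further
subphases, for a protocol associated with a doubly stochastic matrix.
Out, Rivera, Sauerwald, and Sylvester \cite{orss} develop a general
framework for regular graphs.  They bound the expected progress of a
round in terms of $\min(s,n-s)$, as we do, but then prove separate
theorems for the growth of the informed set and the shrinking of its
complement, using stopping times and negative correlation.

For uniform push and pull gossip on a graph of conductance $\phi$,
Giakkoupis \cite{giak} proved the tight bound $O(\log n/\phi)$,
improving on Chierichetti, Lattanzi, and Panconesi \cite{clp}; see also
\cite{cglp}.  Our proof of this bound in Section \ref{ssec:irregular}
borrows from those works the start at a node of maximum degree, the
second-moment estimate for pulls, and the reversal of time.  It
dispenses with their division into phases.

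The ratio $(n-s)/s$ is the classical substitution that linearizes the
logistic equation, and related functions of the size of a random set
appear in the evolving-set bounds of Morris and Peres \cite{mp} for
mixing times.  We have not seen this ratio used to prove the
conductance bound for gossip.

\subsection{Organization}

Section \ref{sec:prelim} fixes the model and states the two main
theorems.  Section \ref{sec:comp} proves the reduction to information
spreading, and Section \ref{sec:infdis} proves the bound for gossip.
Section \ref{sec:appl} treats particular graphs and uniform gossip on
irregular graphs, and Section \ref{sec:conc} concludes.

\section{Preliminaries and Results}
\label{sec:prelim}

We work in the model of \cite{ms}.  The network is a connected simple
undirected graph $G=(V,E)$ with $n\geq 2$ nodes.  The labels
$1,\dots,n$ serve only the analysis.  A node may call one neighbor at a
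time, and may receive any number of calls.

\begin{definition}
A function $f:\Reals^{n}\times 2^{V}\to\Reals$ is {\em separable} if it
has the form $f(\vec{x},S)=\sum_{i\in S}f_{i}(x_{i})$.  The class
$\mathcal{F}$ consists of the separable functions with $f_{i}\geq 1$
for every $i$.
\end{definition}

\noindent
{\bf Goal.}  For some $f\in\mathcal{F}$ and $\vec{x}\in\Reals^{n}$,
node $i$ knows $y_{i}=f_{i}(x_{i})$.  Every node is to estimate
$y=\sum_{i}y_{i}$.

\noindent
{\bf Time model.}  A node can place a call whenever it is activated.
\begin{enumerate}
\item {\em Synchronous model:} every node is activated at each of the
times $1,2,\dots$
\item {\em Asynchronous model:} the nodes are activated at the points
of independent Poisson processes of rate $1$.
\end{enumerate}
In a call, a node can use only the data that it held just beforehand.
All running times refer to absolute time, not to numbers of
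activations.

\begin{definition}
Let $\hy_{i}(t)$ be the estimate that an algorithm $\mathcal{C}$ gives
to node $i$ at time $t$.  Its $(\epsilon,\delta)$-computing time is
\[
T_{\mathcal{C}}^{\cmp}(\epsilon,\delta)
=\sup_{f\in\mathcal{F},\,\vec{x}\in\Reals^{n}}
\inf\Big\{\tau:
\Pr\big(\max_{i}|\hy_{i}(t)-y|>\epsilon y\big)\leq\delta
\text{ for all }t\geq\tau\Big\}.
\]
\end{definition}

In information spreading, each node $v$ begins with a message $m_{v}$.
An algorithm $\cD$ supplies a possibly random schedule of calls, in
which nodes pass on copies of messages that they hold.  Messages are
never discarded.  We write $S_{v}(t)$ for the set of nodes that hold
$m_{v}$ after all calls up to and including time $t$.

\begin{definition}
The $\delta$-information-spreading time of $\cD$ is
\[
T_{\cD}^{\spr}(\delta)
=\inf\big\{t:\Pr(S_{v}(t)\neq V\text{ for some }v)\leq\delta\big\}.
\]
\end{definition}

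Communication is charged as in \cite{ms}.  In the definition of the
spreading time, a call may carry any number of messages.  An algorithm
that computes $y$ has links of unit capacity, which carry one number at
a time.  It may follow the schedule of $\cD$ and send $r$ numbers in
each transmission, at the price of stretching time by the factor $r$.

\subsection{Our contribution}

We give new proofs of the following two theorems of \cite{ms}, each in
both time models.  The first concerns the algorithm COMP of Section
\ref{sec:comp}.  As in \cite{ms}, its parameter $r$ is chosen from the
desired accuracy and confidence.

\begin{theorem}
\label{thm:comp}
Let $\cD$ be an information spreading algorithm, and let
$\epsilon,\delta\in(0,1)$.  With subroutine $\cD$ and
$r=\lceil 8\epsilon^{-2}\ln(4/\delta)\rceil$, the algorithm COMP
computes the functions in $\mathcal{F}$ in time
\[
T_{\mathrm{COMP}}^{\cmp}(\epsilon,\delta)
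\leq r\,T_{\cD}^{\spr}(\delta/2)
=O\big(\epsilon^{-2}(1+\log\delta^{-1})\,T_{\cD}^{\spr}(\delta/2)\big).
\]
\end{theorem}

The second concerns the gossip algorithm SPREAD($P$) of Section
\ref{sec:infdis}, in which an activated node $i$ calls $j$ with
probability $P_{ij}$.  For $A,B\subseteq V$, put
$P(A,B)=\sum_{i\in A,\,j\in B}P_{ij}$.

\begin{definition}
The {\em conductance} of a stochastic matrix $P$ is
\[
\Phi(P)=\min_{0<|S|\leq n/2}\frac{P(S,S^{c})}{|S|}.
\]
\end{definition}

From now on, $q$ denotes the probability that a given node is activated
in an interval $(t,t+1]$.  Thus $q=1$ in the synchronous model, and
$q=1-1/e$ in the asynchronous model.

\begin{theorem}
\label{thm:spread}
Let $P$ be doubly stochastic, with $P_{ij}=0$ for distinct non-adjacent
nodes $i,j$, and with $\Phi(P)>0$.  For every $\delta\in(0,1)$,
\[
T_{\mathrm{SPREAD}(P)}^{\spr}(\delta)
\leq\left\lceil\frac{4\ln(n^{3}/\delta)}{q\,\Phi(P)}\right\rceil
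=O\left(\frac{\log n+\log\delta^{-1}}{\Phi(P)}\right).
\]
\end{theorem}

\begin{note}
The matrix $P$ need not be symmetric.  When $\Phi(P)=0$, the bound is
infinite and there is nothing to prove.  The rounding is absorbed in
the $O(\cdot)$ because $\Phi(P)\leq 1$ and $n\geq 2$.
\end{note}

For such a matrix $P$, the two theorems combine to give
\begin{equation}
T_{\mathrm{COMP}}^{\cmp}(\epsilon,\delta)
=O\left(\frac{\epsilon^{-2}(1+\log\delta^{-1})
(\log n+\log\delta^{-1})}{\Phi(P)}\right).
\label{e:total}
\end{equation}

\noindent
{\bf A comparison.}  The proof of Theorem \ref{thm:spread} in \cite{ms}
has four parts: a stopped supermartingale for pushes up to $n/2$ nodes,
an analysis of pulls thereafter, a large deviation bound relating clock
ticks to time, and a separate treatment of synchronous rounds.  Lemma
\ref{lem:ratio} replaces all four, and it is the new element of this
paper.  For Theorem \ref{thm:comp}, the idea is that of \cite{ms} and
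the saving is smaller.  One application of Markov's inequality handles
both tails of the estimator for all $\epsilon\in(0,1)$.  It replaces
the appeal to Cram\'{e}r's theorem and the conversion of an error bound
for $1/y$ into one for $y$.  We also avoid conditioning on the success
of the subroutine.

\section{Function Computation}
\label{sec:comp}

The algorithm is shown in Fig.~\ref{fig:comp}.  Minima of vectors, and
inequalities between vectors, are taken coordinate by coordinate.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm COMP}
\begin{enumerate}
\item[{\bf 1.}] Independently of the other nodes, node $i$ draws a
vector $W^{i}$ of $r$ independent exponential variables of rate
$y_{i}$, and sets $w^{i}=W^{i}$.
\item[{\bf 2.}] Whenever $\cD$ has a node $j$ transmit to a node $i$,
node $j$ sends $w^{j}$, and $i$ replaces $w^{i}$ by
$\min(w^{i},w^{j})$.
\item[{\bf 3.}] At all times, the estimate at node $i$ is
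$\hy_{i}=r/\sum_{\ell=1}^{r}w^{i}_{\ell}$.
\end{enumerate}
\hrulefill
\caption{The summation algorithm of \cite{ms}, with running minima as
the transmitted data.}
\label{fig:comp}
\end{figure}

Let $\bW=\min_{i}W^{i}$, and let $\hy=r/\sum_{\ell}\bW_{\ell}$ be the
estimate of a node that has learned $\bW$.

\begin{lemma}
\label{lem:accuracy}
For $\epsilon\in(0,1)$, we have
$\Pr(|\hy-y|>\epsilon y)\leq 2\exp(-r\epsilon^{2}/8)$.
\end{lemma}

\begin{IEEEproof}
For $z\geq 0$, $\Pr(\bW_{\ell}>z)=\prod_{i}e^{-y_{i}z}=e^{-yz}$.  Hence
$Z=y\sum_{\ell}\bW_{\ell}$ is a sum of $r$ independent exponential
variables of rate $1$, and $\Ex[e^{\theta Z}]=(1-\theta)^{-r}$ for
$\theta<1$.  Since $\hy/y=r/Z$, the events $\{\hy<(1-\epsilon)y\}$ and
$\{\hy>(1+\epsilon)y\}$ are the cases $\theta=\epsilon$ and
$\theta=-\epsilon$ of the event $\{\theta Z>r\theta/(1-\theta)\}$.  By
Markov's inequality for $e^{\theta Z}$, each has probability at most
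\[
(1-\theta)^{-r}e^{-r\theta/(1-\theta)}
=\exp\left(-r\int_{0}^{\theta}\frac{z\,dz}{(1-z)^{2}}\right)
\leq\exp(-r\theta^{2}/8),
\]
where the last step uses $(1-z)^{2}\leq 4$ for $|z|<1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:comp}}

Compare COMP with the run of $\cD$ whose schedule it follows.  If node
$i$ holds $m_{v}$ at some point of that run, then
$\bW\leq w^{i}\leq W^{v}$ at the corresponding point of COMP.  Indeed,
this holds initially, and step {\bf 2} preserves it.  A node that holds
every message therefore has $w^{i}=\bW$ and $\hy_{i}=\hy$.

Time in COMP is stretched by the factor $r$.  So, at any time
$t>r\,T_{\cD}^{\spr}(\delta/2)$, the probability that
$\hy_{i}(t)\neq\hy$ for some $i$ is at most $\delta/2$.  By Lemma
\ref{lem:accuracy} and the choice of $r$, the probability that
$|\hy-y|>\epsilon y$ is also at most $\delta/2$.  The union bound
proves the theorem.

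\section{Information Spreading}
\label{sec:infdis}

We now turn to the gossip algorithm in Fig.~\ref{fig:spread}.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm SPREAD($P$)}

\noindent At each activation of a node $i$:
\begin{enumerate}
\item[{\bf 1.}] Using fresh randomness, $i$ selects a node, taking $j$
with probability $P_{ij}$.
\item[{\bf 2.}] If $j\neq i$, then $i$ calls $j$.  It sends its messages
to $j$ (a {\em push}) and receives those of $j$ (a {\em pull}).
\end{enumerate}
\hrulefill
\caption{The gossip algorithm analyzed in \cite{ms}.}
\label{fig:spread}
\end{figure}

Given an integer $t\geq 0$, let $c(i)$ be the node that $i$ selects at
its first activation in $(t,t+1]$.  If there is no such activation,
then $c(i)$ is undefined.  The proof of Theorem \ref{thm:spread} uses
only the following fact about the time model.  It is immediate for
synchronous rounds, and follows from the independent increments of the
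Poisson processes in the asynchronous model.

\begin{property}
\label{p:first}
The variables $c(i)$, $i\in V$, are independent of one another and of
the history up to time $t$, and $\Pr(c(i)=j)=qP_{ij}$.
\end{property}

\subsection{The ratio of uninformed to informed nodes}

\begin{lemma}
\label{lem:ratio}
Let $P$ be doubly stochastic, fix $v\in V$, and put
$R(t)=n/|S_{v}(t)|-1$.  For every integer $t\geq 0$,
\[
\Ex[R(t+1)\mid S_{v}(t)]
\leq\left(1-\frac{q\,\Phi(P)}{4}\right)R(t).
\]
\end{lemma}

\begin{IEEEproof}
Condition on $S_{v}(t)=S$, and let $s=|S|$.  We may assume that $s<n$,
since otherwise both sides vanish.  Let $X$ be the number of nodes
outside $S$ that equal $c(i)$ for some $i\in S$.  All of these nodes
receive $m_{v}$ by time $t+1$, and $X\leq s$.  Therefore
\begin{equation}
R(t)-R(t+1)\geq\frac{n}{s}-\frac{n}{s+X}
=\frac{nX}{s(s+X)}\geq\frac{nX}{2s^{2}}.
\label{e:drop}
\end{equation}

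For $j\notin S$, the events $\{c(i)=j\}$, $i\in S$, are independent.
Their probabilities add up to $p_{j}=qP(S,\{j\})$, which is at most $1$
because the columns of $P$ sum to $1$.  By the first two terms of
inclusion--exclusion, at least one of them occurs with probability at
least $p_{j}-p_{j}^{2}/2\geq p_{j}/2$.  Summing over $j$ gives
\begin{equation}
\Ex[X]\geq\frac{q}{2}\,P(S,S^{c}).
\label{e:mean}
\end{equation}

As $P$ is doubly stochastic, $P(S,S^{c})=s-P(S,S)=P(S^{c},S)$.  The
definition of conductance, applied to the smaller of $S$ and $S^{c}$,
thus gives
\begin{equation}
P(S,S^{c})\geq\Phi(P)\min(s,n-s)\geq\Phi(P)\,\frac{s(n-s)}{n}.
\label{e:cut}
\end{equation}
By \eqref{e:drop}, \eqref{e:mean}, and \eqref{e:cut}, the expected
decrease of $R$ is at least
\[
\frac{n}{2s^{2}}\cdot\frac{q}{2}\cdot\Phi(P)\,\frac{s(n-s)}{n}
=\frac{q\,\Phi(P)}{4}\cdot\frac{n-s}{s}
=\frac{q\,\Phi(P)}{4}\,R(t),
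\]
as claimed.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:spread}}

We have $R(0)<n$ and $R(t)\geq 0$, with $R(t)>1/n$ whenever
$S_{v}(t)\neq V$.  Markov's inequality and $t$ applications of Lemma
\ref{lem:ratio} give
\[
\Pr(S_{v}(t)\neq V)\leq n\,\Ex[R(t)]\leq n^{2}e^{-q\Phi(P)t/4}.
\]
The sum of these probabilities over the $n$ choices of $v$ is at most
$\delta$ for $t=\lceil 4\ln(n^{3}/\delta)/(q\Phi(P))\rceil$.  This
proves the theorem in both time models.

\begin{note}
The proof counts only pushes.  Theorem \ref{thm:spread} and the bound
\eqref{e:total} therefore remain true if the called node never replies.
\end{note}

\section{Applications}
\label{sec:appl}

The proofs of the main theorems are now complete.  We first recover the
examples of \cite{ms}, and then apply the same ratio to a matrix that
need not be doubly stochastic.  Let $d_{i}$ be the degree of node $i$,
let $\Delta$ be the maximum degree, and let $e(S,S^{c})$ be the number
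of edges leaving $S$.

\subsection{Complete graphs, expanders, and grids}

Take $P_{ij}=1/\Delta$ on edges and $P_{ii}=1-d_{i}/\Delta$.  This
matrix is doubly stochastic, and $\Phi(P)=\alpha/\Delta$, where
$\alpha=\min_{0<|S|\leq n/2}e(S,S^{c})/|S|$.  For fixed $\epsilon$ and
$\delta=1/n$, the computing time in \eqref{e:total} is thus
$O((\Delta/\alpha)\log^{2}n)$.  On complete graphs and on
constant-degree expanders, this is $O(\log^{2}n)$.  The $d$-dimensional
grid with $n^{1/d}$ nodes per side has $\Delta\leq 2d$ and
$\alpha=\Theta(n^{-1/d})$ \cite{isogrid}, which gives
$O(dn^{1/d}\log^{2}n)$.

\subsection{Irregular graphs}
\label{ssec:irregular}

In {\em uniform} gossip, $P_{ij}=1/d_{i}$ for every neighbor $j$ of $i$.
Put $\vol(S)=\sum_{i\in S}d_{i}$, and define the conductance of the
graph by
\[
\phi=\min_{\emptyset\neq S\subsetneq V}
\frac{e(S,S^{c})}{\min(\vol(S),\vol(S^{c}))}.
\]
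The following is the bound of Giakkoupis \cite{giak}, here with explicit
constants.  Unlike Theorem \ref{thm:spread}, it uses both pushes and
pulls.

\begin{theorem}
For uniform gossip on a connected graph, in either time model, and for
every $\delta\in(0,1)$,
\[
T_{\mathrm{SPREAD}(P)}^{\spr}(\delta)
\leq 2\left\lceil\frac{3\ln(2n^{3}/\delta)}{q\,\phi}\right\rceil.
\]
\end{theorem}

\begin{IEEEproof}
Let $v$ have degree $\Delta$, let $M=\vol(V)$, and put
$R(t)=M/\vol(S_{v}(t))-1$.  Condition on $S_{v}(t)=S\neq V$, and let
$s=\vol(S)$.  By time $t+1$, pulls increase the informed volume by at
least
\[
X=\sum_{j\notin S}d_{j}\mathbf{1}\{c(j)\in S\}.
\]
The mean of $X$ is $\mu=q\,e(S,S^{c})$, so
$0<q\phi\,s(M-s)/M\leq\mu\leq s$.  The terms of $X$ are independent and
lie in $[0,s]$, because $v\in S$.  Hence
$\operatorname{Var}(X)\leq s\mu$, and
$\Ex[X(s+X)]\leq 2s\mu+\mu^{2}\leq 3s\mu$.  By the Cauchy--Schwarz
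inequality,
\[
\Ex[R(t)-R(t+1)]
\geq\frac{M}{s}\,\Ex\left[\frac{X}{s+X}\right]
\geq\frac{M}{s}\cdot\frac{\mu^{2}}{\Ex[X(s+X)]}
\geq\frac{M\mu}{3s^{2}}
\geq\frac{q\phi}{3}\,R(t).
\]
Now $R(0)<n$, and $R(t)\geq 1/M>1/n^{2}$ unless $S_{v}(t)=V$.  As
before, it follows that
$\Pr(S_{v}(\tau)\neq V)\leq n^{3}e^{-q\phi\tau/3}\leq\delta/2$ for
$\tau=\lceil 3\ln(2n^{3}/\delta)/(q\phi)\rceil$.

A message travels from $u$ to $w$ during $(0,\tau]$ exactly when there
is a path from $u$ to $w$ whose successive edges carry calls, in either
direction, at strictly increasing times.  Reversing the order of the
calls in $(0,\tau]$ reverses these paths.  It also preserves the law of
the calls, which come from i.i.d.\ rounds or from homogeneous Poisson
processes.  So the probability that some message fails to reach $v$ by
time $\tau$ is at most $\delta/2$ as well.  The calls in $(\tau,2\tau]$
then deliver everything that $v$ holds to every node, except with
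probability at most $\delta/2$.  The union bound finishes the proof.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conc}

We have given short proofs of the two main theorems of \cite{ms}.  For
gossip with a doubly stochastic matrix, the early growth of the
informed set and the late disappearance of its complement both follow
from one contraction inequality, and the time model affects only the
constant $q$.  A version weighted by degrees handles uniform push and
pull gossip on any connected graph.

Uniform push and pull gossip also satisfies bounds in terms of vertex
expansion \cite{vertex}, whose proofs follow the boundary of the
informed set as well as its size.  We do not know whether a single
ratio can serve in that setting.

\begin{thebibliography}{11}

\bibitem{isogrid}
M.~C. Azizo{\u{g}}lu and {\"{O}}.~E{\u{g}}ecio{\u{g}}lu.
\newblock The isoperimetric number of $d$-dimensional $k$-ary arrays.
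\newblock {\em International Journal of Foundations of Computer
Science}, 10(3):289--300, 1999.

\bibitem{cglp}
F.~Chierichetti, G.~Giakkoupis, S.~Lattanzi, and A.~Panconesi.
\newblock Rumor spreading and conductance.
\newblock {\em Journal of the ACM}, 65(4), 2018.

\bibitem{clp}
F.~Chierichetti, S.~Lattanzi, and A.~Panconesi.
\newblock Almost tight bounds for rumour spreading with conductance.
\newblock In {\em Proceedings of the 42nd ACM Symposium on Theory of
Computing}, 2010.

\bibitem{cohen}
E.~Cohen.
\newblock Size-estimation framework with applications to transitive
closure and reachability.
\newblock {\em Journal of Computer and System Sciences},
55(3):441--453, 1997.

\bibitem{ganesh}
A.~J. Ganesh.
\newblock Rumour spreading on graphs.
\newblock Lecture notes, University of Bristol, 2015.

\bibitem{giak}
G.~Giakkoupis.
\newblock Tight bounds for rumor spreading in graphs of a given
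conductance.
\newblock In {\em Proceedings of STACS 2011}, pages 57--68, 2011.

\bibitem{vertex}
G.~Giakkoupis.
\newblock Tight bounds for rumor spreading with vertex expansion.
\newblock arXiv:1302.6243, 2013.

\bibitem{gs}
Z.~Guo and H.~Sun.
\newblock Gossip vs.\ Markov chains, and randomness-efficient rumor
spreading.
\newblock arXiv:1311.2839, 2013.

\bibitem{mp}
B.~Morris and Y.~Peres.
\newblock Evolving sets, mixing and heat kernel bounds.
\newblock {\em Probability Theory and Related Fields}, 133:245--266,
2005.

\bibitem{ms}
D.~Mosk-Aoyama and D.~Shah.
\newblock Fast distributed algorithms for computing separable
functions.
\newblock arXiv:cs/0504029, 2005.

\bibitem{orss}
C.~Out, N.~Rivera, T.~Sauerwald, and J.~Sylvester.
\newblock Rumors with changing credibility.
\newblock arXiv:2311.17040, 2023.

\end{thebibliography}

\end{document}
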